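# Ex-post Stable Renewable Energy Aggregation with Private Forecasts: An Optimal Efficiency Guarantee under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazaei and Zhao proposed a payoff allocation mechanism (PAM) for aggregating renewable power producers (RPPs) that is in the core for every realization of generation. We determine its worst-case efficiency when the RPPs choose their commitments strategically from private forecasts. We assume that prices are fixed, that pooling all information would not change any RPP's point forecast of its own generation, and that the forecast errors are positively dependent (for example, independent) given the pooled information. The distributions, and the correlation among the forecasts, are otherwise arbitrary. In every equilibrium, each coalition's expected imbalance cost is at most $\kappa$ times what it could achieve alone with everybody's information. Here $\kappa=(\alpha+\beta)/\min(\alpha,\beta)$, where $\alpha,\beta>0$ are the unit penalties for surplus and shortfall. Thus $\kappa=2$ for equal penalties, whatever the number of RPPs. Conversely, no mechanism that sells the sum of simultaneously submitted commitments can guarantee a smaller factor for all numbers of RPPs, even if it gives up stability and the RPPs cooperate. The proof uses a prophet inequality of Choi and Klass, which we extend to positively dependent variables.

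## I. Introduction

When RPPs sell their power jointly, their forecast errors partly cancel. For $N$ comparable and independent RPPs, the expected cost of imbalances can fall from order $N$ to order $\sqrt N$. To realize this gain, an aggregator needs a good forward contract and a division of the payoff that its members accept.

Khazaei and Zhao [1] settled the second requirement. Each RPP submits a commitment, the aggregator sells their sum, and all deviations are settled at the aggregator's marginal real-time price. This PAM uses no statistical information and is in the core for every realization. However, it leaves the forward contract in the hands of the RPPs. Each acts in its own interest and sees only its own forecast. How much of the gain from aggregation survives, and could another PAM preserve more?

We answer both questions in the worst case, under two assumptions. Each RPP is the best point forecaster of its own generation, and the forecast errors are positively dependent. The latter covers independent errors, errors that increase with independent weather factors, and Gaussian copulas with nonnegative correlations and arbitrary marginals.

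- **Guarantee (Theorem 1).** Suppose that no RPP would do better by simply committing its point forecast. Then every coalition's expected imbalance cost is at most $\kappa$ times its full-information optimum. This applies to all pure, mixed and coarse correlated Bayesian equilibria.
- **Optimality (Theorem 2).** As $N\to\infty$, there are instances in which every way of choosing the commitments separately loses a factor $\kappa-o(1)$, under any PAM.

Among mechanisms that sell the sum of simultaneous commitments, the PAM of [1] is therefore minimax optimal. Self-interest and ex-post stability add nothing to the worst-case loss already caused by the dispersion of information.

Section II reviews earlier work and Section III sets up the game. Section IV proves the two main theorems. Section V obtains the factor $2+\ln(\kappa/2)$ when only the point forecasts are private, and the factor $1+o(1)$ for independent, bounded RPPs with growing total error variance. It also bounds the cost of Bayes–Nash equilibria when our two assumptions fail but the total generation has a bounded conditional density. Section VI gives examples, and Section VII concludes.

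## II. Related Work on Strategic Commitments in an Aggregation

An aggregator that knows the joint distribution of generation can choose the optimal contract and an allocation in the ex-ante core [2], [3]. The model in which the aggregator adds up its members' commitments is due to Nayyar, Poolla and Varaiya [4]. Lin and Bitar [5] study equilibria and efficiency loss in this model under proportional cost sharing.

The closest result is in the sequel to [1], also by Khazaei and Zhao [6]. For a commonly known joint density, they show that any pure Nash equilibrium under the PAM of [1] is efficient and in the ex-ante core. They also give a slope condition on conditional expectations that characterizes when one exists for all prices. Kalathil et al. [7] obtained parallel results for shared storage. These equilibria require each participant to know the joint law of its own quantity and the total, so they do not cover private forecasts.

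The PAM is a case of the dual allocation for inventory transshipment [8], whose equilibria are examined in [9]. Eriksen and Kazempour [10] recently compared it with five other rules, using centrally produced forecasts. To our knowledge, no efficiency guarantee independent of $N$ and of the marginal distributions was known for private forecasts.

Bounding equilibrium cost through fixed deviations is the method of smoothness arguments [11]. Deviations that use only a player's own information tolerate correlated types [12]. Our probabilistic tool, Lemma 2, is due to Choi and Klass [13] for independent summands and, more generally, for summands with mean zero given all the others. We claim no novelty for those cases. The extension to positive dependence comes from the monotonicity in Lemma 1.

## III. Problem Formulation

### A. The Market and the Payoff Allocation Mechanism

Let $\mathcal N=\{1,\dots,N\}$ be the set of RPPs. For a vector $y$ and $\mathcal T\subseteq\mathcal N$, write $y_{\mathcal T}=\sum_{i\in\mathcal T}y_i$. The day-ahead price $p^f$ and the real-time selling and buying prices are fixed, with $p^{r,s}<p^f<p^{r,b}$. Define

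$$\alpha=p^f-p^{r,s},\quad \beta=p^{r,b}-p^f,\quad \Delta=\alpha+\beta,\quad \kappa=\frac{\Delta}{\min(\alpha,\beta)}.$$

RPP $i$ commits $c_i\ge0$ and later generates $x_i\ge0$. The aggregator sells $c_{\mathcal N}$, a choice forced by ex-post individual rationality and budget balance [1, Lemma 1]. It earns $p^fx_{\mathcal N}-\rho(x_{\mathcal N}-c_{\mathcal N})$, where

$$\rho(y)=\alpha y_++\beta(-y)_+$$

is the *imbalance cost*. The PAM of [1] pays RPP $i$ the amount $p^fx_i-L_i$, with

$$L_i(c)=(x_i-c_i)\,g(x_{\mathcal N}-c_{\mathcal N}),\qquad g(y)=\begin{cases}\alpha,&y>0,\\-\beta,&y<0.\end{cases}\tag{1}$$

The value $g(0)$ is any constant in $[-\beta,\alpha]$. The costs $L_i$ add up to $\rho(x_{\mathcal N}-c_{\mathcal N})$, and they satisfy the ex-post core inequalities $\sum_{i\in\mathcal T}L_i\le\rho(x_{\mathcal T}-c_{\mathcal T})$ [1, Theorem 1]. We will also use $H=(g+\beta)/\Delta$, which is nondecreasing with values in $[0,1]$.

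### B. Private Forecasts and the Contract Game

Generation is an integrable random vector $X\ge0$. Before committing, RPP $i$ observes a signal $\theta_i$, and $\theta=(\theta_1,\dots,\theta_N)$ is the pooled information. The signals take values in standard Borel spaces and may be arbitrarily correlated. The *point forecast* and *forecast error* of RPP $i$ are

$$\mu_i=\mathbb E[X_i\mid\theta_i],\qquad e_i=X_i-\mu_i.$$

An *outcome* is an integrable random commitment vector $c$ that is conditionally independent of $X$ given $\theta$. It is a *Bayesian coarse correlated equilibrium*, or simply an *equilibrium*, if no RPP $i$ can lower $\mathbb EL_i$ by switching to a function of $\theta_i$. It is a *Bayes–Nash equilibrium* if, in addition, each $c_i$ is determined by $\theta_i$ and independent private randomization. Every equilibrium satisfies

$$\mathbb EL_i(c)\le\mathbb EL_i(\mu_i,c_{-i}),\qquad\forall i\in\mathcal N.\tag{2}$$

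Our benchmark lets a coalition leave, observe the signals of all RPPs, and choose its best contract:

$$\mathrm{OPT}(\mathcal T)=\mathbb E\min_t\mathbb E[\rho(X_{\mathcal T}-t)\mid\theta].$$

Let $m(\mathcal T)=\mathbb E\min_t\mathbb E[\,|X_{\mathcal T}-t|\mid\theta]$. Since $\rho(y)\ge\min(\alpha,\beta)|y|$, we have

$$\Delta\,m(\mathcal T)\le\kappa\,\mathrm{OPT}(\mathcal T).\tag{3}$$

### C. Assumptions on the Forecasts

Call an integrable random vector $Y$ *positively dependent* if $\mathrm{Cov}(Y_i,h(Y_{-i}))\ge0$ for every $i$ and every bounded, measurable, coordinatewise nondecreasing $h$. The property is preserved by translation, reordering, passing to a subvector, and replacing $Y$ by $-Y$.

**A1)** $\mathbb E[X_i\mid\theta]=\mu_i$ for every $i$.

**A2)** For almost every $\theta$, the conditional law of $X$ given $\theta$ is positively dependent.

A1 concerns only means. An RPP need not know the other forecasts, the correlations, or even its own conditional variance. A2 holds for all associated random vectors. These include nondecreasing functions of independent variables [14] and of nonnegatively correlated Gaussian variables [15].

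For example, both assumptions hold if each RPP knows its own conditional distribution from public weather data and private local data, and the errors are coupled by such a Gaussian copula.

## IV. The Worst-Case Efficiency of the Mechanism

### A. A Maximal Inequality under Positive Dependence

For $y\in\mathbb R^n$, let $M_0=0$, $M_k=y_1+\dots+y_k$ and $M^*=\max_{0\le k\le n}M_k$.

**Lemma 1.** *For every $a\in\mathbb R$ there is a measurable function $K:\mathbb R^n\to\{0,\dots,n\}$ such that*

*a) $\max(M^*,a)\le M_K+|M_n-a|$;*

*b) for each $k\ge1$, the indicator $\mathbf 1\{k\le K\}$ does not depend on $y_k$ and is nonincreasing in the other coordinates.*

*Proof.* Remove the entries of $y$ one at a time. If the entries removed so far sum to at most $a$, remove the leftmost remaining entry. Otherwise remove the rightmost. Let $K$ be the total number removed from the left.

a) Suppose the remaining entries are $y_{\ell+1},\dots,y_r$, and put $d=M_n-a$. The removed entries sum to $M_\ell+M_n-M_r$. Hence $\ell$ increases if $M_\ell+d\le M_r$, and $r$ decreases otherwise. In both cases the index that stays fixed attains

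$$\max(M_\ell+d,\ M_r),$$

so this quantity never decreases. The procedure starts at $(\ell,r)=(0,n)$ and ends at $\ell=r=K$, where the quantity equals $M_K+d_+$.

Every $k\le K$ is visited by $\ell$, which gives $M_k\le M_K+d_+-d$. Every $k\ge K$ is visited by $r$, which gives $M_k\le M_K+d_+$. In particular, $a=M_n-d\le M_K+d_+-d$. Both $d_+$ and $d_+-d$ are at most $|d|$, so a) follows.

b) We have $k\le K$ exactly when entry $k$ is removed from the left. All decisions up to and including its removal use only previously removed entries. The indicator therefore does not depend on $y_k$.

Next, run the procedure side by side on $y\le y'$. We claim that $\ell'\le\ell$ after every step. If $\ell'<\ell$, one step cannot reverse the order. If $\ell'=\ell$, both runs have removed the same indices, and the removed sum is at least as large for $y'$. So if $\ell'$ increases, $\ell$ does too. Hence $K(y')\le K(y)$. ∎

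**Lemma 2.** *Let $Y_1,\dots,Y_n$ be positively dependent with mean zero, and let $M_k$ be their partial sums. For every $a\in\mathbb R$,*

$$\mathbb E\max(M^*,a)\le\mathbb E|M_n-a|,\quad\text{or equivalently}\quad\mathbb E(M^*-a)_+\le2\,\mathbb E(M_n-a)_+.\tag{4}$$

*Proof.* Lemma 1b) and positive dependence give

$$\mathbb EM_K=\sum_k\mathbb E[Y_k\mathbf 1\{k\le K\}]\le0.$$

Now take expectations in Lemma 1a). The two forms agree because $\mathbb E|M_n-a|=a+2\mathbb E(M_n-a)_+$. ∎

The next lemma connects this inequality to the PAM.

**Lemma 3.** *Let $Y$ be as in Lemma 2, let $S$ be any random variable on the same space, and let $t_1,\dots,t_n$ be constants. Then*

$$\sum_i\mathbb E[Y_i\,g(S-t_i)]\le\Delta\min_a\mathbb E\Big|\sum_iY_i-a\Big|.$$

*Proof.* Relabel so that $t_1\le\dots\le t_n$. Put $H_i=H(S-t_i)$ and $H_{n+1}=0$. Then $1\ge H_1\ge\dots\ge H_{n+1}$ for every realization. Summation by parts gives

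$$\sum_iY_iH_i=\sum_k(H_k-H_{k+1})M_k\le H_1M^*\le M^*.\tag{5}$$

Since $g=\Delta H-\beta$ and $\mathbb EY_i=0$, the sum in the lemma is at most $\Delta\,\mathbb EM^*$. Apply Lemma 2. ∎

### B. The PAM Achieves the Factor $\kappa$

An RPP that commits its point forecast pays only for the covariance between its error and the settlement price. The other RPPs control the level of total generation at which this price switches, and each deviating RPP may face a different, unfavorable level. By Lemma 3, all these worst cases together are still bounded by the pooled error. This yields our main result.

**Theorem 1.** *Assume A1 and A2. Under the PAM (1), every outcome satisfying (2), and in particular every equilibrium, satisfies*

$$\sum_{i\in\mathcal T}\mathbb EL_i\le\Delta\,m(\mathcal T)\le\kappa\,\mathrm{OPT}(\mathcal T),\qquad\forall\,\mathcal T\subseteq\mathcal N.\tag{6}$$

*Proof.* Let $t_i=\mu_i+\sum_{j\ne i}c_j$, so that

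$$L_i(\mu_i,c_{-i})=e_i\,g(X_{\mathcal N}-t_i).$$

Condition on $(\theta,c)$. The $t_i$ become constants, and $X$ has its conditional law given $\theta$. By A1 and A2, the vector $(e_i)_{i\in\mathcal T}$ has mean zero and is positively dependent. Lemma 3 with $S=X_{\mathcal N}$ gives

$$\sum_{i\in\mathcal T}\mathbb E[L_i(\mu_i,c_{-i})\mid\theta,c]\le\Delta\min_t\mathbb E[\,|X_{\mathcal T}-t|\mid\theta].\tag{7}$$

Take expectations and use (2) and (3). ∎

The theorem has three consequences.

- *Efficiency.* For $\mathcal T=\mathcal N$, the aggregator's expected imbalance cost is within the factor $\kappa$ of the first best.
- *Stability before delivery.* The ex-post core holds a departing coalition to its original commitments. Inequality (6) also limits the gain of a coalition that learns all forecasts and optimizes its contract afresh.
- *Learning.* Inequality (7) holds for every outcome. In a repeated market where A1 and A2 hold each hour, with the past included in the signals, (6) therefore holds for cumulative costs, up to the members' expected regrets against committing their point forecasts. Neither stationarity nor convergence is needed.

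### C. No PAM Achieves a Smaller Factor

Call an outcome *decentralized* if each $c_i$ is a function of $\theta_i$ and of a random seed independent of $(\theta,X)$. The seed may be shared. This includes every Bayes–Nash equilibrium of every PAM, even one tailored to the distribution. It also includes any commitment rules on which the RPPs agree in advance.

**Theorem 2.** *For all $\alpha,\beta>0$ and $N\ge8$, there is an instance satisfying A1 and A2 in which every decentralized outcome has*

$$\mathbb E\rho(X_{\mathcal N}-c_{\mathcal N})\ge\kappa\,\frac{1-N^{-1/3}}{1+\frac12\kappa^2N^{-1/3}}\,\mathrm{OPT}(\mathcal N)>0.$$

*In this instance the outputs lie in $[0,1]$, they are independent given $\theta$, and the conditional law of $X_i$ depends only on $\theta_i$.*

*Proof.* Suppose first that $\alpha\le\beta$, so that $\kappa=\Delta/\alpha$. Set

$$\eta=N^{-1/3},\qquad\gamma=\frac{\beta-\Delta\eta}{\alpha},\qquad q=\frac1{N(1+\gamma)}.$$

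Since $\eta\le1/2$, we have $0\le\gamma\le\kappa$.

The signals are binary. If $\theta_i=0$ then $X_i=0$. The RPPs in $A=\{i:\theta_i=1\}$ have independent Bernoulli$(\eta)$ outputs. The set $A$ equals

- each singleton with probability $q$;
- $\mathcal N$ with probability $\gamma q$;
- $\emptyset$ with probability $(N-1)\gamma q$.

Define $G=-\beta$ if $A$ is a singleton and $X_{\mathcal N}=0$, and $G=\alpha$ otherwise. Given that $A$ is a particular singleton, $G$ has mean $\Delta\eta-\beta=-\alpha\gamma$. Hence, for every $i$,

$$\mathbb E[G\,\mathbf 1\{\theta_i=1\}]=-\alpha\gamma q+\alpha\gamma q=0,$$

$$\mathbb E[G\,\mathbf 1\{\theta_i=0\}]=-(N-1)\alpha\gamma q+(N-1)\alpha\gamma q=0.$$

Thus $\mathbb E[Gc_i]=0$ in every decentralized outcome. Since $\rho(y)\ge Gy$ for all $y$,

$$\mathbb E\rho(X_{\mathcal N}-c_{\mathcal N})\ge\mathbb E[GX_{\mathcal N}]=Nq\eta\alpha(1+\gamma)=Nq\eta\Delta(1-\eta).$$

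A fully informed aggregator can commit $N\eta$ when $A=\mathcal N$, and zero otherwise. A mean-zero variable $Y$ has $\mathbb E\rho(Y)=\frac\Delta2\mathbb E|Y|$. Therefore

$$0<\mathrm{OPT}(\mathcal N)\le Nq\eta\alpha+\gamma q\,\frac\Delta2\sqrt{N\eta}\le Nq\eta\alpha\Big(1+\frac{\kappa^2}{2N^{1/3}}\Big).$$

Dividing the two bounds proves the claim.

The argument did not use $c_i\ge0$. If $\alpha>\beta$, we may therefore replace $X_i$ and $c_i$ by $1-X_i$ and $1-c_i$, which exchanges the two penalties. ∎

**Corollary 1.** *Under the PAM (1), the supremum of $\mathbb E\rho(X_{\mathcal N}-c_{\mathcal N})/\mathrm{OPT}(\mathcal N)$ over all $N$, all instances satisfying A1 and A2 with $\mathrm{OPT}(\mathcal N)>0$, and all Bayes–Nash equilibria is exactly $\kappa$. The same holds for coarse correlated equilibria.*

*Proof.* It remains only to ensure that an equilibrium exists. In Theorem 2, replace $X_i$ by $(1-\nu)X_i+\nu U_i$, where the $U_i$ are independent and uniform on $[0,1]$. This preserves A1 and A2, and changes every aggregate cost by at most $\Delta N\nu$.

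Expected costs are now continuous in the commitments, and commitments above $N$ are dominated. Each strategy set can thus be taken to be $[0,N]^2$. A continuous game on compact metric strategy sets has a mixed equilibrium [16]. Let $\nu\to0$ and then $N\to\infty$. ∎

## V. Guarantees under Other Forecast Models

Throughout this section the PAM is (1). We call $b_i=c_i-\mu_i$ the *adjustment* of RPP $i$, so that $L_i=(e_i-b_i)\,g(e_{\mathcal N}-b_{\mathcal N})$.

### A. Only the Point Forecasts Are Private

The factor $\kappa$ is large when one penalty far exceeds the other. If the error statistics are public, the loss is at most logarithmic in $\kappa$.

**Theorem 3.** *Suppose the error vector $e$ is positively dependent and independent of $\theta$. Then every equilibrium satisfies*

$$\sum_{i\in\mathcal T}\mathbb EL_i\le\Big(2+\ln\frac\kappa2\Big)\mathrm{OPT}(\mathcal T),\qquad\forall\,\mathcal T\subseteq\mathcal N.$$

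*Proof.* Every constant adjustment in the convex hull of the support of $e_i$ is feasible, because $X_i\ge0$ and $e_i$ is independent of $\mu_i$. We use only such deviations. Negating all errors and adjustments, and replacing $g(y)$ by $-g(-y)$, preserves the costs and exchanges $\alpha$ and $\beta$. So assume $\beta\le\alpha$, and put $\varepsilon=\beta/\Delta=1/\kappa$.

Since $e$ is independent of $(\theta,c)$, deviating to the adjustment $b$ shows that

$$\mathbb EL_i\le\Delta J_i(b),\qquad J_i(b)=\varepsilon b+\sup_t\mathbb E[(e_i-b)H(e_{\mathcal N}-t)].$$

This bound holds for all $b\ge0$. Indeed, for $b\ge\operatorname{ess\,sup}e_i$ we have $J_i(b)=\varepsilon b$, which is increasing.

For $u>0$, define

$$A_i(u)=\sup\{\mathbb E[e_iH(e_{\mathcal N}-t)]:\ \mathbb EH(e_{\mathcal N}-t)\le u\}.$$

This function is bounded, nondecreasing, and constant for $u\ge1$. Choose

$$b_i^*=\int_\varepsilon^\infty\frac{A_i(v)-A_i(\varepsilon)}{v^2}\,dv\ge0.$$

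For $u\ge\varepsilon$, restricting the integral to $v\ge u$ gives $ub_i^*\ge A_i(u)-A_i(\varepsilon)$. Hence $\mathbb E[(e_i-b_i^*)H(e_{\mathcal N}-t)]\le A_i(\varepsilon)$ for every $t$, and

$$\mathbb EL_i\le\Delta\big(\varepsilon b_i^*+A_i(\varepsilon)\big)=\Delta\varepsilon\int_\varepsilon^\infty\frac{A_i(v)}{v^2}\,dv.\tag{8}$$

Now fix $u\le1$. For each $i\in\mathcal T$, take a threshold $t_i$ admissible in $A_i(u)$, and order $\mathcal T$ as in Lemma 3. For every real $a$,

$$\mathbb E[H_1M^*]\le ua+\mathbb E(M^*-a)_+.$$

For $a\ge0$ this follows from $\mathbb EH_1\le u$. For $a<0$ the right side is at least $\mathbb EM^*$. By (5) and (4),

$$\sum_{i\in\mathcal T}A_i(u)\le2\Psi(u/2),\qquad\Psi(v)=\inf_a\{va+\mathbb E(e_{\mathcal T}-a)_+\}.$$

The function $\Psi$ is concave on $[0,1]$, with $\Psi(0)=0$ and $\Delta\Psi(\varepsilon)=\mathrm{OPT}(\mathcal T)$. Hence $\sum_{i\in\mathcal T}A_i(u)\le u\Psi(\varepsilon)/\varepsilon$ for $2\varepsilon\le u\le1$. The bound at $2\varepsilon$ also applies to smaller $u$, and the bound at $1$ to larger $u$. Summing (8) gives

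$$\sum_{i\in\mathcal T}\mathbb EL_i\le\mathrm{OPT}(\mathcal T)\left(\int_\varepsilon^{2\varepsilon}\frac{2\varepsilon}{v^2}\,dv+\int_{2\varepsilon}^1\frac{dv}v+\int_1^\infty\frac{dv}{v^2}\right).$$

The integrals equal $1$, $\ln(\kappa/2)$ and $1$. ∎

### B. Large Aggregations of Independent RPPs

For independent RPPs the relative loss vanishes as the total error variance grows, even when each RPP's entire conditional distribution is private.

**Theorem 4.** *Fix the prices. Suppose the pairs $(\theta_i,X_i)$ are independent and $0\le X_i\le1$, and let $s^2=\sum_i\mathbb Ee_i^2$. As $s\to\infty$, uniformly over such instances and their equilibria,*

$$\mathbb E\rho(X_{\mathcal N}-c_{\mathcal N})\le(1+o(1))\,\mathrm{OPT}(\mathcal N).$$

*Proof.* Let $Z$ be standard normal. Let $z$ minimize $\mathbb E\rho(Z-z)$, with minimum $\rho^*>0$. Put $\sigma_i^2=\mathbb E[e_i^2\mid\theta_i]$ and $\sigma^2=\sum_i\sigma_i^2$. Since $\sigma_i^2\le\mu_i$, the adjustment $z\sigma_i^2/s$ is feasible when $s\ge|z|$. These deviations bound the total equilibrium cost by $s\,\mathbb ER$, where

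$$R=\frac1s\sum_i\big(e_i-z\sigma_i^2/s\big)\,g(e_{\mathcal N}-t_i)$$

and the $t_i$ are functions of $(\theta,c)$.

By independence, $\mathbb E(\sigma^2/s^2-1)^2\le s^{-2}$. The event $|\sigma^2/s^2-1|>s^{-1/2}$ therefore has probability at most $1/s$. Lemma 3 gives $\mathbb E[R\mid\theta,c]\le\Delta(\sigma/s+|z|\sigma^2/s^2)$. By Cauchy–Schwarz, this event contributes at most $o(1)$ to $\mathbb ER$.

Now take any sequence of instances and values of $(\theta,c)$ with $s\to\infty$ and $\sigma/s\to1$, and work conditionally on these values. Order the RPPs by $t_i$. Let $v_k=\sum_{i\le k}\sigma_i^2/\sigma^2$, and let $W_s$ be the polygonal path with $W_s(v_k)=\sum_{i\le k}e_i/s$. By the invariance principle for independent arrays satisfying Lindeberg's condition [17], $W_s$ converges in law to a Brownian motion $W$ on $[0,1]$.

Put $B_s(v)=W_s(v)-zv\sigma^2/s^2$, and let $V_s(y)=v_k$ with $k=\#\{i:t_i\le sy\}$. Summation by parts gives

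$$R=-\beta B_s(1)+\Delta B_s\big(V_s(W_s(1))\big).$$

At a tie, the last term is replaced by a convex combination of its values for $V_s$ and for the left limit of $V_s$.

By Helly's theorem, every subsequence has a further subsequence along which $V_s$ converges to a nondecreasing $V:\mathbb R\to[0,1]$ at the continuity points of $V$. Almost surely $W(1)$ is such a point. Hence $R$ converges in law to the same expression formed from $W(v)-zv$ and $V(W(1))$. The means also converge, because Doob's inequality bounds $R$ in $L^2$. Using $\mathbb E[W(v)\mid W(1)]=vW(1)$, the limiting mean is

$$\beta z+\Delta\,\mathbb E[V(Z)(Z-z)]\le\beta z+\Delta\,\mathbb E(Z-z)_+=\rho^*.$$

The sequence was arbitrary, so unconditionally $\mathbb ER\le\rho^*+o(1)$.

Along the same sequences, $e_{\mathcal N}/s$ converges to $Z$ in law with bounded second moments, and hence in the $L^1$ Wasserstein distance. Since $\rho$ is Lipschitz, the conditional optimum divided by $s$ tends to $\rho^*$. Thus $\mathrm{OPT}(\mathcal N)\ge(\rho^*-o(1))s$. ∎

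### C. Arbitrary Signals and Dependence

A1 fails when other RPPs hold information about the mean of $X_i$. Let $\delta_i=\mathbb E[X_i\mid\theta]-\mu_i$ measure this failure.

**Theorem 5.** *Suppose that, given $\theta$, $X_{\mathcal N}$ has a density bounded by $f(\theta)$. Let $C$ be the aggregator's expected imbalance cost in a Bayes–Nash equilibrium.*

*a) Under A2 alone,*

$$C\le\Delta\Big(\sqrt{m(\mathcal N)}+\tfrac12\sqrt{\mathbb E\big[f\textstyle\sum_i\delta_i^2\big]}\Big)^2+\tfrac\Delta2\,\mathbb E|\delta_{\mathcal N}|.$$

*b) If $X_i\le\bar x_i$ for constants $\bar x_i$, then without A1 or A2,*

$$C\le\tfrac\Delta2\,\mathbb E|e_{\mathcal N}|+\tfrac\Delta4\,\mathbb E[f]\textstyle\sum_i\bar x_i^2.$$

*Proof.* Write $e_i=\xi_i+\zeta_i$ with $|\zeta_i|\le\omega_i(\theta)$. For a), take $\zeta_i=\delta_i$, $\omega_i=|\delta_i|$ and $m_0=m(\mathcal N)$. For b), take $\xi_i=0$, $\omega_i=\bar x_i$ and $m_0=0$.

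Fix $\lambda\in(0,1)$. In a Bayes–Nash equilibrium, RPP $i$ does not gain by shrinking its adjustment from $b_i$ to $\lambda b_i$, which is feasible. Put

$$G=g(X_{\mathcal N}-c_{\mathcal N}),\qquad G_i=g\big(X_{\mathcal N}-c_{\mathcal N}+(1-\lambda)b_i\big).$$

Then $\mathbb EL_i\le\mathbb E[(e_i-\lambda b_i)G_i]$. Subtracting $\lambda\,\mathbb EL_i=\lambda\,\mathbb E[(e_i-b_i)G]$ gives

$$(1-\lambda)\mathbb EL_i\le\mathbb E[\xi_iG_i]-\lambda\mathbb E[\xi_iG]+(1-\lambda)\mathbb E[\zeta_iG]+\mathbb E[(\zeta_i-\lambda b_i)(G_i-G)].$$

We sum over $i$ and bound the four terms.

- The first sum is at most $\Delta m_0$, by Lemma 3 applied given $(\theta,c)$.
- The second is nonpositive. In case a), given $(\theta,c)$, the variable $\xi_{\mathcal N}$ has mean zero and $G$ is nondecreasing in it. In case b) the term vanishes.
- The third is at most $(1-\lambda)\frac\Delta2\mathbb E|\zeta_{\mathcal N}|$, because $\mathbb E\zeta_{\mathcal N}=0$ and $G$ lies in an interval of length $\Delta$.
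- In the fourth, $G_i-G$ is zero or has the sign of $b_i$, and $\mathbb E[\,|G_i-G|\mid\theta,c]\le\Delta f(1-\lambda)|b_i|$. Since $(\omega_i-\lambda|b_i|)_+|b_i|\le\omega_i^2/(4\lambda)$, the sum is at most $(1-\lambda)\Delta Q/(4\lambda)$, where $Q=\mathbb E[f\sum_i\omega_i^2]$.

Therefore

$$C\le\Delta\Big(\frac{m_0}{1-\lambda}+\frac Q{4\lambda}+\frac12\mathbb E|\zeta_{\mathcal N}|\Big).$$

The infimum over $\lambda$ of the sum of the first two terms is $(\sqrt{m_0}+\frac12\sqrt Q)^2$. ∎

When $\delta=0$, part a) recovers (6) for $\mathcal T=\mathcal N$. Part b) gives a cost of order $\sqrt N$ whenever the capacities are bounded, $\mathbb E|e_{\mathcal N}|=O(\sqrt N)$ and $\mathbb Ef=O(1/\sqrt N)$.

## VI. Examples

*Strategic commitments can be far better than stand-alone ones.* Let the $X_i$ be independent Bernoulli$(1/2)$ variables, with no signals and $\alpha<\beta$. Each RPP's stand-alone optimal commitment is zero. If the RPPs submit their stand-alone commitments, as in the simulation of [1], the expected imbalance cost is $\alpha N/2$. The allocation is then in the ex-post core, but aggregation saves nothing. By Theorem 1, every outcome satisfying (2) costs at most $\Delta\sqrt N/2$.

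*A2 cannot be deleted from Theorem 1.* Let $\alpha=\beta=1$ and $0<\eta<1$, and let $Z=\pm1$ with equal probabilities. Take $X_1=1+Z$ and $X_2=1-(1-\eta)Z$, with no signals, and consider $c=(2,1)$. RPP 2 commits its point forecast. RPP 1 has expected cost $1$, and would also have expected cost $1$ with its point forecast. Thus (2) holds, although $c$ is not an equilibrium. The total cost is $1$, while $\mathrm{OPT}(\mathcal N)=\eta$.

## VII. Conclusion

Suppose that prices are fixed, each RPP is the best point forecaster of its own generation, and the forecast errors are positively dependent. We have shown that the worst-case ratio of equilibrium imbalance cost to the full-information optimum under the PAM of [1] is exactly $\kappa$, and that the same factor protects every coalition. No PAM that sells the sum of simultaneous commitments has a better guarantee over all aggregation sizes. The converse does not cover protocols in which the RPPs exchange forecasts before committing. Those protocols, transmission constraints, and the tightness of Theorem 3 are not settled here.
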